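# Instance-Optimal Adaptive Quantization for Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive quantization reduces the communication of federated learning by deciding, for each client and iteration, how many bits to send. This paper determines how well such decisions can be made without knowing the future. The benchmark is an arbitrary compressor that sees the gradients of all clients over the entire run and encodes them jointly, subject to a squared-error budget at each iteration. We give an online, distributed protocol, Competitive Quantized Gradient (CQG), which exceeds each budget by at most a factor $1+\gamma$. On every gradient stream, with high probability, it sends at most $18(1+2/\gamma)$ times the bits of the benchmark, plus a polylogarithmic overhead per client and iteration. The stream may react to the protocol, as it does in training. No protocol can guarantee a ratio below $1+1/\gamma$, so the optimal competitive ratio is $\Theta(1+1/\gamma)$. The general protocol is not computationally efficient. In high dimension, a polynomial-time version attains a constant ratio against every compressor that is applied after a random rotation of each client's gradients.

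## 1 Introduction

Federated learning (FL) trains a shared model on data that stay with the clients, and repeated gradient uploads are one of its main costs. Quantization shortens each upload [2]. Lazy aggregation, as in LAG [3] and LAQ [4], omits uploads that differ little from earlier ones. Mao et al. [1] unified these ideas in Adaptive Quantized Gradient (AQG), where each client chooses a bit width, possibly zero, from the size of its gradient innovation. They observed savings of 25–50% over LAQ, and larger savings on heterogeneous data than on identically distributed data.

It remains unclear how much a better rule could save. The analyses of these methods show that compression preserves convergence. LAG also has a communication bound when many clients have very small smoothness constants [3], but in general even the frequency of skipping is hard to estimate [5, 6]. Worst-case bounds do not resolve the matter, since the purpose of adaptivity is to exploit the particular run.

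Existing guarantees for individual sequences restrict the competitor. Hard thresholding is optimal among sparsifiers [7]. Online tracking competes in the number of messages, with a ratio that grows with the dimension [8]. Sequential lossy codes compete with scalar quantizers or with codes of limited delay [9, 10]. Against unrestricted codes, the classical guarantees are additive: dithered quantization loses at most 0.754 bits per coordinate [11], and sharper gaps are known for stationary Gaussian sources [12]. A constant loss per coordinate and iteration, however, is of the same order as the whole cost of fixed-width quantization. It gives no guarantee in the regime where lazy methods operate.

This paper proves a multiplicative guarantee against unrestricted codes. Theorem 1 shows that an online protocol with separate clients comes within a factor $O(1+1/\gamma)$ of any centralized, clairvoyant compressor. Theorem 2 gives a polynomial-time version. Theorem 3 shows that the order $1+1/\gamma$ cannot be improved. To our knowledge, no dimension-free ratio against unrestricted clairvoyant codes was known, even for one client.

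Several ingredients come from earlier work. Jalali and Maleki [13] recover a single compressible vector from a number of random measurements governed by its code length. We use one-bit Gaussian measurements [14], the Q-aggregation objective [15], and the idea of paying only for updates that make progress, as in private multiplicative weights [16]. The efficient version combines the reuse of past gradient directions [17] with a log-determinant potential [18]. The lower bound adapts the paging adversary of Sleator and Tarjan [19].

Section 2 defines the model and the benchmark. Section 3 presents CQG, and Section 4 states its guarantees. Section 5 compares it with existing schemes, and Section 6 concludes. All proofs are in the appendix.

**Notation.** Table 1 collects the main symbols. Vector norms are Euclidean, and $O(\cdot)$ hides absolute constants unless stated otherwise.

*Table 1. Notations*

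| Symbol | Meaning |
|---|---|
| $M,\ d,\ K$ | numbers of clients, model parameters and iterations |
| $g^k=(g_1^k,\dots,g_M^k)\in\mathbb R^{Md}$ | stacked gradients at iteration $k$ |
| $\hat g^k$ | the server's reconstruction of $g^k$ |
| $\delta_k,\ \gamma$ | error budget and its slack |
| $p,\ r=g^k-p$ | current forecast and innovation |
| $\tau$ | precision level shared by all clients |
| $B_{\mathcal C}$ | hindsight cost of the run under codebook $\mathcal C$ |

## 2 System Overview and Motivations

### 2.1 Federated Learning System

The goal is to minimize $f=\sum_m f_m$. At iteration $k$, the server announces a model $\theta^k$ and a budget $\delta_k$, and client $m$ computes $g_m^k=\nabla f_m(\theta^k)$. A *protocol with slack $\gamma>0$* must then give the server a reconstruction satisfying

$$
\sum_{m=1}^M\|\hat g_m^k-g_m^k\|^2\le(1+\gamma)\delta_k^2. \tag{1}
$$

The server sets $\theta^{k+1}=\theta^k-\alpha\sum_m\hat g_m^k$. The analyses of LAG, LAQ and AQG control the effect of skipping through a sum of this form.

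The cost, denoted $\mathrm{Bits}$, is the total length of all uplink messages, which are self-delimiting. As in [1], the downlink is not charged. Shared randomness, real arithmetic and several exchanges per iteration are allowed.

Our communication bounds hold for any *closed-loop stream*. This means that $g^k$ and $\delta_k$ may depend arbitrarily on everything that happened before iteration $k$, but not on random numbers that the protocol has yet to draw. Non-convex losses, minibatch gradients and other server optimizers are therefore covered.

### 2.2 Motivations

To measure what adaptivity could achieve, we ask how briefly the run could have been described afterwards.

**Definition 1.** A *codebook* is a finite prefix-free set $\mathcal C$ of binary strings together with a decoder. For each $c\in\mathcal C$ and each $k$, the decoder outputs $c^k\in\mathbb R^{Md}$. It may use the public information available at the start of iteration $k$. The *hindsight cost* of a run is

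$$
B_{\mathcal C}=\min\{|c|:\ c\in\mathcal C,\ \|c^k-g^k\|\le\delta_k\text{ for all }k\le K\},
$$

with $\min\emptyset=\infty$.

The best string is chosen with full knowledge of all clients and all iterations. For example, it may contain:

1. the best schedule of skips and bit widths for AQG, followed by the resulting messages;
2. a sparse, low-rank or learned encoding that exploits correlations across both time and clients;
3. a description of surrogate losses $\tilde f_m$, decoded as $c_m^k=\nabla\tilde f_m(\theta^k)$.

Merging $J$ codebooks adds only $\lceil\log_2J\rceil$ bits to each string. A protocol that competes with an arbitrary codebook therefore competes with all these schemes at once.

Two obstacles stand in the way. A client cannot tell which part of its innovation will recur and which part the best string will leave undescribed. Also, the best string may divide the budget among the clients differently at every iteration.

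## 3 CQG: Competitive Quantized Gradient

CQG replaces the stale gradient of lazy aggregation by a forecast $p=(p_1,\dots,p_M)$. It refines this forecast in *stages* until (1) holds.

### 3.1 Precision Selection Criterion

Each stage has one precision level $\tau$, common to all clients. For a fixed parameter $\kappa\ge1$, client $m$ sends

$$
n_m=\big\lceil 2\pi\kappa\tau\|r_m\|^2\big\rceil\ \text{bits},\qquad r_m=g_m^k-p_m. \tag{2}
$$

Thus bits are allocated in proportion to squared innovations. The number $n_m$ counts bits for the whole vector and may be far below $d$.

Let $G$ bound $\|g^k\|$. The levels are $\tau_s=2^{s-1}/(4G^2)$ for $s=1,\dots,S_k$, where $S_k$ is the first index with $\tau_s\ge Md/\delta_k^2$.

To test a forecast, each client reports the integer $q_m=\lceil 2M\|r_m\|^2/(\gamma\delta_k^2)\rceil$. The test passes if $\frac{\gamma}{2M}\sum_mq_m\le1+\gamma$. Consequently,

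$$
\text{pass}\ \Rightarrow\ \|r\|^2\le(1+\gamma)\delta_k^2,\qquad
\text{fail}\ \Rightarrow\ \|r\|^2>(1+\gamma/2)\delta_k^2. \tag{3}
$$

**Algorithm 1: CQG, iteration $k$**

1. Obtain a forecast $p$ from the predictor. If it passes the test, return $\hat g^k=p$.
2. For $s=1,\dots,S_k$:
   - Each client sends the integer $n_m$ and the $n_m$ bits prescribed by (2) at level $\tau_s$.
   - The server forms the estimate $y$ in (4).
   - Update the predictor with $(y,\tau_s)$ and obtain a new forecast $p$.
   - If $p$ passes the test, undo this last predictor update and return $\hat g^k=p$.
3. If all stages fail, the clients round each coordinate of $r$ to the nearest multiple of $2\delta_k/\sqrt{Md}$ and send the multipliers in signed unary. Return $p$ plus the rounded innovation.

A stage is called *failed* if the test at its end fails. The predictor retains exactly the updates of failed stages. In such a stage the forecast is still worse than every string that meets the budget, and this gap pays for the next stage. A successful stage carries no such guarantee, which is why its update is undone.

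### 3.2 Quantization Scheme

If $n_m=0$, then $r_m=0$ and the server sets $y_m=p_m$. Otherwise, put

$$
R_m^2=\frac{n_m}{2\pi\kappa\tau},\qquad
\tilde r_m=\Big(r_m,\sqrt{R_m^2-\|r_m\|^2}\Big)\in\mathbb R^{d+1}.
$$

The client and the server draw fresh shared vectors $a_1,\dots,a_{n_m}\sim N(0,I_{d+1})$. The client sends the signs $b_i=\operatorname{sign}\langle a_i,\tilde r_m\rangle$, and the server computes

$$
y_m=p_m+\sqrt{\frac\pi2}\,\frac{R_m}{n_m}\sum_{i=1}^{n_m}b_i\,\Pi a_i, \tag{4}
$$

where $\Pi$ deletes the last coordinate. The padding makes $\|\tilde r_m\|=R_m$, so the message length specifies the scale exactly.

### 3.3 Predictors

**Codebook predictor.** Take $\kappa=1$. Project every decoded vector $c^k$ onto the ball of radius $G$, which cannot increase its error. The server keeps a distribution $w$ on $\mathcal C$, initially $w_0(c)\propto2^{-|c|}$. Its forecast is $p(w)=\sum_cw(c)c^k$, and it sends each client the corresponding block. The update is

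$$
w^+=\arg\min_q\Big\{\frac\tau2\|y-p(q)\|^2+\frac\tau2\sum_cq(c)\|y-c^k\|^2+\mathrm{KL}(q\|w)\Big\}, \tag{5}
$$

where $q$ ranges over distributions on $\mathcal C$.

**Linear predictor.** Take $\gamma\le1$ and $\kappa=256/\gamma$. Client $m$ and the server keep an orthonormal basis of a subspace $W_m$, initially $\{0\}$. An update adds $y_m$ to $W_m$. To form a forecast, the client sends the coordinates of the projection of $g_m^k$ onto $W_m$. They are rounded toward zero to multiples of $\delta_k\sqrt{\gamma/(16MKS)}$, with $S$ as in (6) below. This predictor needs no codebook.

### 3.4 Client Dropouts

Suppose only a subset of clients, known at the start of iteration $k$, is reachable. Then all stacked vectors of that iteration are restricted to this subset, both in the protocol and in the benchmark. Theorems 1 and 2 hold with the same proofs, for every pattern of dropouts.

## 4 Convergence and Communication Analysis

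**Assumption 1.** *There are known numbers $G\ge\delta>0$ such that $\|g^k\|\le G$ and $\delta\le\delta_k\le G$ for all $k$.*

These numbers enter the bounds only through

$$
S=4+\log_2\frac{MdG^2}{\delta^2},\qquad
\Lambda=\log_2\frac{2MdK(1+1/\gamma)G^2}{\delta^2}. \tag{6}
$$

We have $S_k\le S=O(\Lambda)$, so a run has at most $KS$ stages.

### 4.1 Convergence Guarantee

A budget of the type used in LAG preserves the rates of gradient descent. The argument is standard [3, 5].

**Proposition 1.** *Let $f$ be $L$-smooth with finite infimum $f^*$, let $\alpha\le1/(2L)$, and let all clients participate. Put $\theta^0=\theta^1$ and $\Delta=f(\theta^1)-f^*$. Suppose (1) holds with*

$$
(1+\gamma)M\delta_k^2\le\frac{\|\theta^k-\theta^{k-1}\|^2}{4\alpha^2}+\epsilon^2.
$$

*Then $\frac1K\sum_{k\le K}\|\nabla f(\theta^k)\|^2\le\frac{2\Delta}{\alpha K}+\epsilon^2$. If $f$ is also $\mu$-strongly convex, then $f(\theta^{K+1})-f^*\le(1-\alpha\mu)^K\Delta+\frac{\epsilon^2}{2\mu}$.*

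### 4.2 Competing With Every Compressor

The first lemma shows that criterion (2) gives all clients the same noise level, whatever their innovations.

**Lemma 1.** *Conditionally on everything preceding a stage, the error $\xi=y-g^k$ satisfies*

$$
\mathbb E\,e^{\langle x,\xi\rangle}\le\exp\Big(\frac{\|x\|^2}{8\kappa\tau}\Big)\qquad\text{for all }x\in\mathbb R^{Md}.
$$

From now on, number the stages of the entire run by $t$. Let $\tau_t$ be the level of stage $t$, let $k(t)$ be its iteration, and let $r_t^+$ be the innovation after its update. Define

$$
A=\sum_{t\text{ failed}}\tau_t\|r_t^+\|^2.
$$

**Lemma 2.** *CQG always satisfies (1). Apart from the coordinates sent for the linear predictor, it uses at most $4\pi\kappa A+O(\kappa K+MK\Lambda^2)$ bits.*

**Theorem 1.** *Under Assumption 1, fix any codebook $\mathcal C$, any $\gamma>0$ and any $\beta\in(0,1)$. On every closed-loop stream, CQG with the codebook predictor satisfies, with probability at least $1-\beta$,*

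$$
\mathrm{Bits}\le18\Big(1+\frac2\gamma\Big)B_{\mathcal C}
+O\Big(MK\Lambda^2+\Big(1+\frac1\gamma\Big)\Big(K\Lambda+\log\frac1\beta\Big)\Big).
$$

*The bound also holds in expectation, with $\mathbb EB_{\mathcal C}$ in place of $B_{\mathcal C}$ and without the term $\log(1/\beta)$.*

In particular, any noncausal code for a bounded random stream, whatever its law, can be converted into a zero-delay distributed code at this cost.

### 4.3 A Polynomial-Time Guarantee

Fix a completed run with its budgets. Let $U=(U_1,\dots,U_M)$ be independent uniformly random orthogonal matrices, and let $Ug$ be the stream $(U_mg_m^k)_{m,k}$. Define

$$
B_{\rm rot}=\inf_{\mathcal C}\ \mathbb E_U\,B_{\mathcal C}(Ug),
$$

where the infimum is over codebooks whose strings decode to fixed streams.

The codebook may be designed for this very run. It can therefore use all inner products within each client's stream for free, and only the orientations are unknown to it. Any compressor applied after the random rotations costs at least $B_{\rm rot}$ on average. This includes clairvoyant schedules of skips and bit widths, linear prediction and low-rank coding.

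**Theorem 2.** *Under Assumption 1, let $0<\gamma\le1$ and $d\ge16KS/\gamma$. On every closed-loop stream, with probability at least $1-Me^{-3d}$, CQG with the linear predictor uses polynomially many arithmetic operations and satisfies*

$$
\mathrm{Bits}=O\big(\gamma^{-2}B_{\rm rot}+MK^2\Lambda^3+K/\gamma\big).
$$

### 4.4 Optimality of the Ratio

**Theorem 3.** *Fix $\gamma>0$ and $0<\rho<1+1/\gamma$. There is $c_0>0$ with the following property. For $M=1$ and all sufficiently large $d$ and $K$, there are a codebook whose strings all have the same length $B$, and a random closed-loop stream, such that $B_{\mathcal C}=B$ on every run and every protocol with slack $\gamma$ has*

$$
\mathbb E\,\mathrm{Bits}\ge\rho B+c_0Kd.
$$

*The numbers $G$ and $\delta_k$ depend only on $\gamma$ and $\rho$. The protocol may be randomized and may know both the codebook and the rule generating the stream.*

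Thus no ratio below $1+1/\gamma$ is possible, even with an overhead of $o(d)$ bits per iteration. By Theorem 1, the optimal ratio lies between $1+1/\gamma$ and $36(1+1/\gamma)$. Letting $\gamma\to0$ shows that no finite ratio is possible without slack.

## 5 Comparison With Existing Schemes

The comparison here is analytical, as no experiments were run. Table 2 lists the known guarantees relative to hindsight.

*Table 2. Guarantees for a fixed slack $\gamma\le1$*

| Scheme | Benchmark | Ratio | Additive bits |
|---|---|---|---|
| LAQ, AQG [4, 1] | any codebook | unbounded | – |
| Dithered quantization [11] | any code for a known law, mean squared error | $1$ | $O(MKd)$ |
| CQG, codebook predictor | any codebook | $O(1)$ | $O(MK\Lambda^2)$ |
| CQG, linear predictor | $B_{\rm rot}$ | $O(1)$ | $O(MK^2\Lambda^3)$ |

To justify the first row, take one client, $\delta_k=\delta$, and $g^k=(-1)^ku$ for an unknown $u$ with $\|u\|=4\delta$. Any reconstruction satisfying (1) must change at every iteration. LAQ and AQG spend at least $d$ bits on each change, so they need $Kd$ bits however their thresholds are tuned. Naming a point of a $\delta$-net describes the whole stream in $O(d)$ bits. CQG with the linear predictor, which is not told about this structure, sends $O(d+K^2\Lambda^3)$ bits.

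The results have three limitations. First, the benchmark compresses the gradients that the run actually produced, and a different protocol could follow a different trajectory. Second, CQG uses up to $O(\Lambda)$ exchanges per iteration, and its constants are not optimized. Third, update (5) ranges over the whole codebook, so Theorem 1 is a statement about communication only.

## 6 Conclusion

This paper determines, up to an absolute constant, the price of selecting precision online and separately at each client. With slack $\gamma$ in the squared error, the optimal ratio against clairvoyant centralized compression is $\Theta(1+1/\gamma)$. It is attained by allocating bits in proportion to squared innovations, doubling a common precision level, and learning only from stages that fail.

Two questions remain open. The lower bound uses a stream that reacts to the protocol, and the ratio may be smaller for streams fixed in advance. It is also unknown whether the factor $\gamma^{-2}$ in Theorem 2 can be reduced.

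## A Mathematical Proof

### A.1 Proof of Proposition 1

Let $u^k=\sum_m\hat g_m^k$ and $u^0=0$. By (1) and Cauchy–Schwarz,

$$
\|u^k-\nabla f(\theta^k)\|^2\le\tfrac14\|u^{k-1}\|^2+\epsilon^2.
$$

Smoothness gives

$$
f(\theta^{k+1})\le f(\theta^k)-\frac\alpha2\|\nabla f(\theta^k)\|^2-\frac\alpha2(1-\alpha L)\|u^k\|^2+\frac\alpha2\|u^k-\nabla f(\theta^k)\|^2.
$$

Hence $\mathbb V^k=f(\theta^k)-f^*+\frac\alpha4\|u^{k-1}\|^2$ satisfies

$$
\mathbb V^{k+1}\le\mathbb V^k-\frac\alpha2\|\nabla f(\theta^k)\|^2-\frac\alpha8\|u^{k-1}\|^2+\frac{\alpha\epsilon^2}2.
$$

Summing proves the first claim. Under strong convexity, $\|\nabla f\|^2\ge2\mu(f-f^*)$ and $\alpha\mu\le1/2$. Therefore $\mathbb V^{k+1}\le(1-\alpha\mu)\mathbb V^k+\alpha\epsilon^2/2$, which proves the second. ∎

### A.2 Proof of Lemma 1

Fix a client with $n_m\ge1$, and put $u=\tilde r_m/R_m$. Write a measurement vector as $a=zu+a_\perp$, with $z\sim N(0,1)$ and $a_\perp\perp u$. Then $ba=|z|u+ba_\perp$. The second term is a standard Gaussian vector in $u^\perp$, independent of $z$. In particular, $\mathbb E[ba]=\sqrt{2/\pi}\,u$.

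A 1-Lipschitz function $\phi$ of a standard Gaussian satisfies $\mathbb Ee^{\lambda(\phi-\mathbb E\phi)}\le e^{\lambda^2/2}$ for all real $\lambda$ [20, Theorem 5.5]. Applying this to $|z|$ gives

$$
\mathbb E\exp\langle x,ba-\mathbb E[ba]\rangle\le e^{\|x\|^2/2}.
$$

Thus (4) is unbiased, and independence of the measurements yields

$$
\mathbb E\,e^{\langle x_m,\xi_m\rangle}\le\exp\Big(\frac{\pi R_m^2\|x_m\|^2}{4n_m}\Big)=\exp\Big(\frac{\|x_m\|^2}{8\kappa\tau}\Big).
$$

If $n_m=0$, then $\xi_m=0$. Multiplying over the independent clients completes the proof. ∎

### A.3 Proof of Lemma 2

A forecast that passes the test satisfies (1) by (3). Step 3 has error at most $\delta_k$.

Both predictors have $\|p\|\le G$, so $\|r\|\le2G$. Also, $\tau_s\le2Md/\delta_k^2$ for $s\le S_k$. Each integer $q_m$ or $n_m$ therefore has a self-delimiting code of length $O(\Lambda)$. Together these integers cost $O(MK\Lambda^2)$ bits.

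The first stage of an iteration uses at most $2\pi\kappa+M$ sign bits. Every other stage follows a failed stage $t$ and has level $2\tau_t$. It uses at most $4\pi\kappa\tau_t\|r_t^+\|^2+M$ sign bits.

Step 3 follows a failed stage $t$ with $\tau_t\ge Md/\delta_k^2$ and $\|r_t^+\|>\delta_k$. The multiplier $z_i$ of a coordinate $r_i$ satisfies $|z_i|\le|r_i|\sqrt{Md}/\delta_k$, and it costs at most $|z_i|+2\le z_i^2+2$ bits. The total is at most

$$
\frac{Md\|r_t^+\|^2}{\delta_k^2}+2Md\le3\tau_t\|r_t^+\|^2.
$$

Each failed stage is charged once, so summing proves the bound. ∎

### A.4 Proof of Theorem 1

**Step 1: one stage.** Fix any string $o\in\mathcal C$ and a stage of iteration $k$. Write $p^+=p(w^+)$, and let $\Phi$ be the objective in (5).

The distribution $w$ has full support. So does $w^+$, because the derivative of $x\ln x$ tends to $-\infty$ at zero. First-order optimality then gives, for every distribution $q$,

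$$
\Phi(q)-\Phi(w^+)=\frac\tau2\|p(q)-p^+\|^2+\mathrm{KL}(q\|w^+).
$$

Take $q$ to be the point mass at $o$. Use the identity

$$
\mathbb E_{c\sim w^+}\|x-c^k\|^2=\|x-p^+\|^2+\mathbb E_{c\sim w^+}\|c^k-p^+\|^2
$$

with $x=y$ and with $x=o^k$. The result is

$$
\tau\big(\|y-p^+\|^2-\|y-o^k\|^2\big)
=\ln\frac{w^+(o)}{w(o)}-\frac\tau2\mathbb E_{c\sim w^+}\|c^k-o^k\|^2-\mathrm{KL}(w^+\|w).
$$

Substitute $y=g^k+\xi$, and define

$$
\psi(c)=2\tau\langle\xi,c^k-o^k\rangle-\frac\tau2\|c^k-o^k\|^2,\qquad
X(o)=\sum_cw(c)e^{\psi(c)}.
$$

Jensen's inequality gives $\mathbb E_{w^+}\psi-\mathrm{KL}(w^+\|w)\le\ln X(o)$. Therefore

$$
\tau\big(\|g^k-p^+\|^2-\|g^k-o^k\|^2\big)\le\ln\frac{w^+(o)}{w(o)}+\ln X(o). \tag{7}
$$

The weights and the decoded vectors are fixed before the stage. Lemma 1 with $\kappa=1$ thus shows that $X(o)$ has conditional expectation at most one.

**Step 2: all strings at once.** Both the best string and the set of failed stages depend on the noise. To handle this, define

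$$
N=\sum_{o\in\mathcal C}w_0(o)\prod_{\text{all stages }t}\frac{1+X_t(o)}2.
$$

Each product is the terminal value of a nonnegative supermartingale with at most $KS$ steps. Hence $\mathbb EN\le1$. For every $o$,

$$
\prod_{t\text{ failed}}X_t(o)\le\prod_{\text{all }t}\big(1+X_t(o)\big)\le\frac{2^{KS}N}{w_0(o)}.
$$

Sum (7) over the failed stages. Only these stages change the retained weights, so the weight ratios telescope to at most $\ln(1/w_0(o))$. Kraft's inequality gives $w_0(o)\ge2^{-|o|}$. Thus, simultaneously for all $o$,

$$
\sum_{t\text{ failed}}\tau_t\Big(\|r_t^+\|^2-\|g^{k(t)}-o^{k(t)}\|^2\Big)\le(2|o|+KS)\ln2+\ln N. \tag{8}
$$

**Step 3: the best string.** Assume $B_{\mathcal C}<\infty$, and let $o$ attain it. Then $\|g^k-o^k\|\le\delta_k$ for all $k$. By (3), every failed stage satisfies

$$
\|r_t^+\|^2-\delta_{k(t)}^2\ge\frac{\|r_t^+\|^2}{1+2/\gamma}.
$$

Inequality (8) now gives

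$$
A\le\Big(1+\frac2\gamma\Big)\big((2B_{\mathcal C}+KS)\ln2+\ln N\big).
$$

Apply Lemma 2 and note that $8\pi\ln2<18$. By Markov's inequality, $N\le1/\beta$ with probability at least $1-\beta$. The bound in expectation follows from $\mathbb E\max(\ln N,0)\le\mathbb EN\le1$. ∎

### A.5 Proof of Theorem 2

Let $T=\lfloor KS\rfloor$, so that $T\le\gamma d/16$. For each stage and client, define

$$
v_{t,m}=\sqrt{\tau_t/d}\;g_m^{k(t)},\qquad \zeta_{t,m}=\sqrt{\tau_t/d}\;\xi_{t,m}.
$$

Let $V_m$ have columns $v_{t,m}$ for the failed stages, and put

$$
D=\sum_m\ln\det(I+V_mV_m^\top).
$$

We bound $A$ from above and $B_{\rm rot}$ from below in terms of $D$.

**Step 1: the noise matrices are small.** Let $Z_m$ have columns $\zeta_{t,m}$ for all stages, padded with zeros to $T$ columns. For fixed unit vectors $u$ and $a$, repeated conditioning in Lemma 1 gives

$$
\mathbb Ee^{\lambda u^\top Z_ma}\le e^{\lambda^2/(8\kappa d)},
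\qquad\text{so}\qquad
\Pr\big(u^\top Z_ma>2/\sqrt\kappa\big)\le e^{-8d}.
$$

Take $1/4$-nets of the two unit spheres, each of size at most $9^d$. The operator norm is at most twice the maximum of $u^\top Z_ma$ over these nets. Hence, with probability at least $1-Me^{-3d}$,

$$
\|Z_m\|_{\rm op}^2\le16/\kappa=\gamma/16\quad\text{for all }m.
$$

Fix a run on which this holds.

**Step 2: upper bound on $A$.** Fix a client and a failed stage $t$, and write $v=v_{t,m}$. Let $V$ and $Z$ contain this client's columns for the failed stages up to and including $t$. Put $H=I+VV^\top$. After the update, the columns of $V+Z$ lie in $W_m$. By Cauchy–Schwarz,

$$
\begin{aligned}
\operatorname{dist}(v,W_m)^2
&\le\min_a\big(\|v-Va\|+\|Z\|_{\rm op}\|a\|\big)^2\\
&\le\Big(1+\frac\gamma{16}\Big)\min_a\big(\|v-Va\|^2+\|a\|^2\big)
=\Big(1+\frac\gamma{16}\Big)v^\top H^{-1}v.
\end{aligned}\tag{9}
$$

Since $\det(H-vv^\top)=(1-v^\top H^{-1}v)\det H$, we have

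$$
v^\top H^{-1}v\le\ln\det H-\ln\det(H-vv^\top).
$$

These differences telescope to $D$ when summed over failed stages and clients.

The coordinate rounding error lies in $W_m$ and has squared norm at most $\gamma\delta_k^2/(16M)$. By Pythagoras and (3),

$$
(1-\gamma/16)\|r_t^+\|^2\le\sum_m\operatorname{dist}(g_m^{k(t)},W_m)^2.
$$

Multiplying by $\tau_t$, summing and using (9), we obtain

$$
dD\ge(1-\gamma/16)^2A. \tag{10}
$$

**Step 3: lower bound on $B_{\rm rot}$.** Let $u$ be uniform on the unit sphere of an $n$-dimensional subspace of $\mathbb R^d$, with $n\ge2$. We claim that, for all $s\ge0$ and $x\in\mathbb R^d$,

$$
\mathbb E\exp\Big(-\frac d2\|su-x\|^2\Big)\le(1+s^2)^{-(n-1)/2}. \tag{11}
$$

Projecting $x$ onto the subspace only increases the left side. Choose coordinates in which this projection lies on the first axis, and write $u=z/\|z\|$ with $z\sim N(0,I_n)$. Then $\|su-x\|^2\ge s^2Y$, where $Y=\sum_{i\ge2}z_i^2/\|z\|^2$ is independent of $\|z\|$. Jensen's inequality, applied conditionally on $Y$, gives

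$$
\mathbb Ee^{-ds^2Y/2}\le\mathbb Ee^{-ds^2Y\|z\|^2/(2n)}=(1+ds^2/n)^{-(n-1)/2}.
$$

Since $n\le d$, this proves (11).

Take a singular value decomposition $V_m=\sum_is_iu_ia_i^\top$, which has at most $T$ terms. For any fixed matrix $X$,

$$
\|U_mV_m-X\|_F^2\ge\sum_i\|s_iU_mu_i-Xa_i\|^2.
$$

Given its predecessors, $U_mu_i$ is uniform on the unit sphere of a subspace of dimension $d-i+1$. Applying (11) successively yields

$$
\mathbb E_U\exp\Big(-\frac d2\|U_mV_m-X\|_F^2\Big)\le\det(I+V_mV_m^\top)^{-(d-T)/2}. \tag{12}
$$

Now fix a codebook of fixed streams. Let $X_m(c)$ have columns $\sqrt{\tau_t/d}\,c_m^{k(t)}$ for the failed stages, and define

$$
Q(U)=\sum_c2^{-|c|}\exp\Big(-\frac d2\sum_m\|U_mV_m-X_m(c)\|_F^2\Big).
$$

By (12), independence of the rotations and Kraft's inequality, $\mathbb E_UQ\le e^{-(d-T)D/2}$. Keeping only the shortest string that meets the budgets for $Ug$, and using (3), gives

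$$
\ln Q(U)\ge-B_{\mathcal C}(Ug)\ln2-\frac12\sum_{t\text{ failed}}\tau_t\delta_{k(t)}^2
\ge-B_{\mathcal C}(Ug)\ln2-\frac{A}{2(1+\gamma/2)}.
$$

Take expectations, use $\mathbb E\ln Q\le\ln\mathbb EQ$, and take the infimum over codebooks. With (10), this gives

$$
B_{\rm rot}\ln2\ge\frac A2\Big[\Big(1-\frac\gamma{16}\Big)^3-\frac1{1+\gamma/2}\Big]
\ge\frac A2\Big(\frac\gamma3-\frac{3\gamma}{16}\Big)\ge\frac{\gamma A}{14}.
$$

**Step 4: total cost.** Lemma 2 with $\kappa=256/\gamma$ accounts for $O(\gamma^{-2}B_{\rm rot}+K/\gamma+MK\Lambda^2)$ bits. Each client also sends at most $K(S+1)$ forecasts, each with at most $KS$ coordinates of $O(\Lambda)$ bits. These cost $O(MK^2\Lambda^3)$ bits in total.

For the running time, (9), the inequality $v^\top H^{-1}v\le1$ and the rounding bound give $\tau_t\|r_{t,m}^+\|^2=O(d)$ at every failed stage. Each message therefore has $O(d/\gamma)$ sign bits. The remaining operations are inner products and Gram–Schmidt steps, so their number is polynomial in $M$, $d$, $K$, $\Lambda$ and $1/\gamma$. ∎

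### A.6 Proof of Theorem 3

Constants in this proof may depend on $\gamma$ and $\rho$. Choose integers $n>h\ge1$ with

$$
(1+\gamma)h<n,\qquad \rho(1-h/n)<1.
$$

This is possible by taking $h/n$ slightly below $1/(1+\gamma)$. Put $\eta=1-(1+\gamma)h/n>0$.

Split the coordinates into $n$ blocks of size $\lfloor d/n\rfloor$, leaving any remainder equal to zero. Choose a set $\mathcal V$ of $2^b$ unit vectors in $\mathbb R^{\lfloor d/n\rfloor}$, with $b=\Theta(d)$, whose pairwise inner products have absolute value at most $\eta/2$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality and a union bound.

For a vector $x$, let $\mathcal L(x)=\{v\in\mathcal V:\|v-x\|^2\le1-\eta\}$. If $v\in\mathcal L(x)$, then $x\ne0$ and $\langle v,x/\|x\|\rangle^2\ge\eta$. Bounding the largest eigenvalue of the Gram matrix by its row sums gives $\eta|\mathcal L(x)|\le1+\eta|\mathcal L(x)|/2$. Hence $|\mathcal L(x)|\le2/\eta$.

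**The stream.** Draw $n+K$ independent uniform items from $\mathcal V$, and place the first $n$ in the blocks. The vector $g^k$ consists of the current contents of the blocks. Set $G^2=n$ and $\delta_k^2=h$.

By (1), the total squared error is at most $n(1-\eta)$. Some block therefore has squared error at most $1-\eta$. Let $i_k$ be the first such block. After iteration $k$, replace its content by the next unused item.

**Online cost.** Condition on all the protocol's random numbers, which are independent of the items. The uplink transcript then determines every $\hat g^k$. The item removed at iteration $k$ is determined by $\hat g^k$, the index $i_k$, and its position in a list of size at most $2/\eta$. These data and the $n$ final contents determine all $n+K$ items in order.

The entropy of a self-delimiting transcript is at most its expected length. Therefore

$$
(n+K)b\le\mathbb E\,\mathrm{Bits}+K\log_2(2n/\eta)+nb,
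$$

and so $\mathbb E\,\mathrm{Bits}\ge Kb-O(K)$.

**Hindsight cost.** Select the $n-h$ blocks that held the fewest items. Together they held at most $(1-h/n)(n+K)$ items. A string lists $i_1,\dots,i_K$, the selected blocks and their items. The decoder reproduces these blocks exactly and outputs zero in the others. Its squared error is $h=\delta_k^2$ at every iteration. After padding, all strings have a common length

$$
B\le(1-h/n)(n+K)b+K\lceil\log_2n\rceil+n.
$$

Combining the two bounds gives

$$
\mathbb E\,\mathrm{Bits}-\rho B\ge\big(1-\rho(1-h/n)\big)Kb-O(K+b).
$$

The leading coefficient is positive and $b=\Theta(d)$. The right side is therefore at least $c_0Kd$ for all sufficiently large $K$ and $d$. ∎
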